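# Anisotropic local constant smoothing from an arbitrary pilot: a sharp threshold for the range bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Images of a spreading fire consist of smooth regions separated by sharp fronts. The anisotropic local constant estimator of Thompson and Braun preserves such fronts by comparing values of the regression function, which in practice come from a pilot estimate and are updated by iteration. We ask whether the pilot has to be any good. For Gaussian noise with standard deviation $\sigma$ and a Gaussian range kernel with fixed bandwidth $\lambda$, the iteration is consistent from every pilot if and only if $\lambda\ge\sigma$. The pilot may be chosen by an adversary who sees the noise. For Lipschitz functions and $\lambda>\sigma$, $O(\log\log n)$ passes reproduce the oracle estimator up to a negligible error. For $\lambda<\sigma$ there are exponentially many inconsistent fixed points. We also find sharp thresholds for the pilot accuracy required when $\lambda\to0$ and for uniqueness of the fixed point.

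## 1 Introduction

In change-point data, nearby observations can have very different means, and an ordinary kernel average blurs the boundary between them. A range kernel counteracts this by downweighting pixels whose intensity differs from that of the target pixel. The bilateral filter (Tomasi and Manduchi, 1998) reads those intensities from the noisy image itself.

Thompson and Braun (2020) instead place the true regression function in the range kernel, and call the result the anisotropic local constant estimator. To make it computable, they substitute a consistent pilot and re-smooth repeatedly, using each fit to weight the original data in the next pass. In image processing this recursion is the rolling guidance filter of Zhang et al. (2014), who report that it converges quickly. Adaptive weights smoothing (Polzehl and Spokoiny, 2000) is a related recursion with growing windows.

The closest statistical guarantees require an accurate guide. Arias-Castro, Salmon and Willett (2012) show that one pass guided by the raw data attains an oracle rate when the noise level is $O(1/\sqrt{\log n})$. Salmon, Willett and Arias-Castro (2012) analyse one pass guided by a pilot that is uniformly consistent away from the edges. Galiano and Velasco (2015) prove convergence, for large bandwidths, of a different iteration that overwrites the data and has no spatial kernel. We know of no result describing the rolling guidance iteration from arbitrary starting points at a fixed noise level.

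The construction of Thompson and Braun suggests dispensing with the pilot altogether. One could look for a function that, placed in the range kernel, returns itself. Is this self-consistent estimator consistent, is it unique, and does the iteration find it? Suppose the regression function is Lipschitz and each window holds about $n^\kappa$ of the $n$ pixels. The answers are then as follows.

| Range bandwidth | Behaviour of the iteration | Theorem |
|---|---|---|
| $\lambda\to0$ slowly | The critical pilot error is $\sqrt{\pi/2}\,\lambda^2/\sigma$ | 3 |
| $\lambda<\sigma$ | Exponentially many inconsistent fixed points | 1 |
| $\sigma\le\lambda<\sigma/\sqrt\kappa$ | Several fixed points, but consistency from every pilot | 1, 4 |
| $\lambda>\sigma/\sqrt\kappa$ | One fixed point, which attracts every pilot | 4 |

The threshold $\sigma$ has a simple source. A guide can single out the fraction $z$ of pixels with the largest errors, whose mean is about $\sigma\sqrt{2\log(1/z)}$. To keep this group apart from the rest, the range kernel needs a gap of about $\lambda\sqrt{2\log(1/z)}$. The difficulty is to exclude every other self-sustaining pattern when $\lambda\ge\sigma$. Jensen's inequality alone does so only for $\lambda\ge2\sigma$. We remove the loss with a variance inequality for Gaussian kernel sums (Lemma 3).

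## 2 Self-consistent anisotropic smoothing

We observe $Y_x=g(x)+\epsilon_x$ on the grid $\mathcal X=\{1/m,\dots,1\}^q$, which has $n=m^q$ pixels. Distances are in the maximum norm. The *window* of $x$ consists of the pixels within distance $h$ of $x$. For a spatial kernel $K$, put
$$K_{xy}=K\Big(\frac{x-y}{h}\Big),\qquad R_x=\sum_yK_{xy},\qquad P_{xy}=\frac{K_{xy}}{R_x}.$$
One pass with guide $u:\mathcal X\to\mathbb R$ produces
$$Tu(x)=\frac1{Z_x}\sum_yP_{xy}w_{xy}Y_y,\qquad w_{xy}=e^{-(u_y-u_x)^2/2\lambda^2},\qquad Z_x=\sum_yP_{xy}w_{xy}.\tag{1}$$

The oracle estimator is $g^\circ=Tg$. A *pilot* is any function $u_0$ on $\mathcal X$, and it may depend on both $g$ and the noise. Its iterates are $u_{j+1}=Tu_j$, with errors $v_j=u_j-g$. We measure error by $\|f\|_n^2=n^{-1}\sum_xf_x^2$.

Self-consistent estimators are the fixed points of $T$. At least one exists by Brouwer's theorem, because $T$ is continuous and $Tu(x)$ is a convex combination of observations. A fixed point is its own pilot, so statements about all pilots cover all fixed points.

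## 3 Weak consistency from an arbitrary pilot

We make the following assumptions throughout.

- **T1.** The errors $\epsilon_x$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.
- **T2.** $K=K_0*K_0$, where $K_0\ge0$ is even, bounded, supported in $[-\frac12,\frac12]^q$ and has positive integral. The product triangular kernel is an example.
- **T3.** $N:=nh^q=n^\kappa$ for a fixed $\kappa\in(0,1)$.
- **T4.** $g$ is bounded on $[0,1]^q$, and its discontinuities form a Lebesgue null set.

The bandwidth $\lambda$ is fixed except in Theorem 3. We write "whp" for "with probability tending to one". The positive constants $c,C$ may change between lines, but never depend on $n$, $j$ or the pilot.

**Theorem 1.**

*(a) Let $\lambda\ge\sigma$ and $\delta>0$. Then whp every pilot satisfies $\|u_j-g\|_n\le\delta$ for all $j\ge\log\log n$.*

*(b) Let $\lambda<\sigma$ and let $g$ be continuous. Then whp there are at least $e^{cn}$ disjoint closed cubes in $\mathbb R^{\mathcal X}$, each mapped into itself by $T$, on which $\|u-g\|_n\ge c$. Each cube contains a fixed point.*

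In all proofs we rescale so that $\sigma=1$. Since $K$ is continuous and $K(0)>0$,
$$cN\le R_x\le CN,\qquad P_{xy}\le C/N,\qquad P_{xy}\ge c/N\ \text{ if }|x-y|\le ch.$$
For each fixed bounded or Lipschitz function $f$, sub-Gaussian concentration and a union bound give, whp,
$$\max_x\Big|\sum_yP_{xy}f(\epsilon_y)-Ef(\epsilon)\Big|\le C\sqrt{\frac{\log n}N},\qquad \max_x|\epsilon_x|\le2\sqrt{\log n}.\tag{2}$$
In particular, $\sum_yP_{xy}|\epsilon_y|\le1$, and $\|u_j\|_\infty\le C\sqrt{\log n}$ for $j\ge1$. Every event we use concerns the noise alone, so it serves all pilots and all passes at once.

Let $\varphi$ be the standard normal density and $Q$ its upper tail probability. For $0<z\le1$, define
$$\psi(z)=\frac{\varphi(Q^{-1}(z))}{z},\qquad F(z)=2\log\frac1z-(2\log2)(1-z),$$
with $\psi(1)=0$. Thus $\psi(z)$ is the mean of the top fraction $z$ of a standard normal law. The function $F$ is convex, decreasing and nonnegative.

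The first lemma is an empirical form of the classical Neyman–Pearson bound on selection bias. Bounds of this type also appear in adaptive data analysis (Russo and Zou, 2016). Lemmas 1 and 2 are proved in the Appendix.

**Lemma 1.** *Whp, for all $x$ and all weights $w_y\in[0,1]$ with $Z=\sum_yP_{xy}w_y\ge N^{-1}\log^3n$,*
$$\frac1Z\Big|\sum_yP_{xy}w_y\epsilon_y\Big|\le\psi(Z)+\frac C{\log n}.$$

**Lemma 2.** *For $0<z\le1$, $\ \psi(z)^2\le F(z)-(1-z)/100$.*

**Lemma 3.** *Let $U$ be a real random variable with finite support, and put $Z(t)=Ee^{-(U-t)^2/2}$. Then $EF(Z(U))\le\operatorname{Var}U$.*

*Proof.* Take independent copies $U_1,U_2,U_3$. Let $d_i$ be the squared distance between the two copies other than $U_i$. Put
$$k_i=e^{-d_i/2},\qquad s=\tfrac12(d_1+d_2+d_3),\qquad p=e^{-s/2},$$
and let $z_i$ be the average of the two $k$'s other than $k_i$. Then $E[z_i\mid U_i]=Z(U_i)$ and $Es=3\operatorname{Var}U$. By convexity of $F$, it suffices to prove that $\sum_iF(z_i)\le s$ always.

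We first show that real numbers with $a_1+a_2+a_3=0$ and $\sum a_i^2=6r^2$, $r\ge0$, satisfy
$$\sum_ie^{a_i}\le e^{2r}+2e^{-r},\qquad\sum_i\cosh a_i\ge1+2\cosh(\sqrt3\,r).\tag{3}$$
The $a_i$ are the roots of $a^3-3r^2a-\Pi$, where $|\Pi|\le2r^3$ because the roots are real. Their power sums satisfy
$$p_0=3,\quad p_1=0,\quad p_2=6r^2,\quad p_l=3r^2p_{l-2}+\Pi p_{l-3}.$$
So $p_l$ is a polynomial in $\Pi$ with nonnegative coefficients, and it is even when $l$ is even. Each $p_l$ is therefore largest at $\Pi=2r^3$, where the roots are $2r,-r,-r$. Each $p_{2l}$ is smallest at $\Pi=0$, where the roots are $0,\pm\sqrt3r$. Summing the two Taylor series gives (3).

The three cyclic differences of the $U_i$ sum to zero, which implies $\sum d_i^2=2s^2$. Hence $a_i=s/3-d_i/2$ satisfies the hypotheses of (3) with $r=s/6$. The first inequality gives
$$z_1+z_2+z_3=k_1+k_2+k_3\le1+2p.$$
The cyclic differences of the $a_i$ satisfy the same hypotheses with $\sqrt3r=s/2$. Since $k_1k_2k_3=p^2$, the second inequality gives
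$$8z_1z_2z_3=p^2\Big(2+2\sum_{i<l}\cosh(a_i-a_l)\Big)\ge2p(1+p)^2.$$
Consequently,
$$\sum_iF(z_i)\le s-4\log\frac{1+p}2-(4\log2)(1-p)\le s.$$
The last step holds because $-\log\frac{1+p}2$ is convex and agrees with $(1-p)\log2$ at $p=0$ and $p=1$. ∎

We now transfer this inequality to the image. Let $r_x$ be the maximum of $|g(y)-g(x)|$ over the window of $x$. For positive weights $\omega$, put
$$\|f\|_\omega^2=\sum_x\omega_xR_xf_x^2\Big/\sum_x\omega_xR_x .$$

**Lemma 4.** *Suppose $\omega_x\le e^\tau\omega_y$ whenever $|x-y|\le h$. For every guide $u$, the sums $Z_x$ in (1) satisfy*
$$\lambda\,\|F(Z)^{1/2}\|_\omega\le e^{\tau/2}\big(\|u-g\|_\omega+\|r\|_\omega\big).$$

*Proof.* For $\xi\in\mathbb R^q$, put $s_\xi=\sum_yK_0(y/h-\xi)$. When $s_\xi>0$, put $\mu_\xi(y)=K_0(y/h-\xi)/s_\xi$. This is a probability measure on pixels whose support has diameter at most $h$. By T2,
$$K_{xy}=\int s_\xi^2\,\mu_\xi(x)\mu_\xi(y)\,d\xi,\qquad R_x=\int s_\xi^2\,\mu_\xi(x)\,d\xi .$$
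Thus $Z_x$ is an average of the quantities $Z_x^\xi=\sum_y\mu_\xi(y)w_{xy}$, and convexity gives
$$R_xF(Z_x)\le\int s_\xi^2\,\mu_\xi(x)F(Z^\xi_x)\,d\xi .$$
Apply Lemma 3 to $u/\lambda$ under $\mu_\xi$. Bound the variance of $u$ by its second moment about the value of $g$ at any point of the support. This yields
$$\lambda^2\sum_x\mu_\xi(x)F(Z_x^\xi)\le\sum_y\mu_\xi(y)\big(|u_y-g(y)|+r_y\big)^2 .$$
Inserting $\omega$ on both sides costs a factor of at most $e^\tau$. Integrate against $s_\xi^2\,d\xi$ and use the triangle inequality. ∎

**Lemma 5.** *For every guide $u$, every $M\ge1$ and every $z>0$, a window contains at most $CMzN$ pixels with $|u_x|\le M$ and $Z_x\le z$.*

*Proof.* Divide the window into a bounded number of cells of diameter at most $ch$. Divide $[-M,M]$ into at most $CM$ intervals of length at most $\lambda$. Classify the pixels by cell and by the interval containing $u_x$. Within a class, $P_{xy}w_{xy}\ge c/N$. So a class containing a pixel with $Z_x\le z$ has at most $CzN$ members. ∎

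Call $x$ *isolated* for a guide if $Z_x<N^{-1}\log^3n$. By Lemma 5, each guide $u_j$ with $j\ge1$ has at most $\log^4n$ isolated pixels per window. At all other pixels, Lemma 1 gives
$$|v_{j+1}(x)|\le\psi(Z_x)+r_x+C/\log n.\tag{4}$$

*Proof of Theorem 1(a).* Use the norm $\|\cdot\|=\|\cdot\|_\omega$ with $\omega\equiv1$, which is equivalent to $\|\cdot\|_n$. Averages and fractions below are weighted accordingly. By T4 and dominated convergence, $\|r\|\to0$. For the guide $u_j$, $j\ge1$, put
$$E_j=\|v_j\|,\qquad G_j=\|F(Z)^{1/2}\|,\qquad W_j=\|(1-Z)^{1/2}\|^2 .$$
Isolated pixels contribute at most $CN^{-1}\log^5n$ to $E_{j+1}^2$. Hence (4) and Lemmas 2 and 4 give a deterministic sequence $e_n\to0$ with
$$E_{j+1}\le(G_j^2-W_j/100)^{1/2}+e_n,\qquad G_j\le E_j+e_n.\tag{5}$$

Apply Lemma 5 with $M=z^{-1/3}$, and use Chebyshev's inequality for the pixels with $|u_j|>M$. The fraction of pixels with $Z_x\le z$ is then at most $C(1+E_j^2)z^{2/3}$. So the average of $(1+\log(1/Z))^2$ is at most $C\log^2(2+E_j)$. Since $F(z)\le2(1-z)(1+\log(1/z))$, the Cauchy–Schwarz inequality gives
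$$G_j^4\le CW_j\log^2(2+E_j).\tag{6}$$

As $W_j\le1$, (5) and (6) imply $E_{j+1}\le C\sqrt{\log(2+E_j)}$. Starting from $E_1\le C\sqrt{\log n}$, we get $E_j\le C$ for all $j\ge\frac12\log\log n$. For these $j$, (6) gives $W_j\ge cG_j^4$, so (5) becomes
$$E_{j+1}\le E_j-cE_j^3+2e_n .$$
Here we take $c$ small enough that $t-ct^3$ increases on the bounded range involved. For large $n$, the sequence drops by at least $c\delta^3/2$ at each pass while it exceeds $\delta$. Once it is at most $\delta$, it stays so. A bounded number of further passes therefore suffices. ∎

*Proof of Theorem 1(b).* Put $\delta=\lambda^2/12$, and let $t$ be a large constant. Define
$$A_1=\{x:t<\epsilon_x\le t+\tfrac1{2t}\},\qquad A_2=\{x:t+\tfrac1{2t}<\epsilon_x\le t+\tfrac1t\}.$$
A pixel belongs to $A_1$ with probability $p\ge ct^{-1}e^{-t^2/2}$. For each set $A$ with $A_1\subseteq A\subseteq A_1\cup A_2$, consider the cube
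$$\mathcal C_A=\{u:\|u-g-t\mathbf 1_A\|_\infty\le\delta\}.$$
By (2), whp $p/2\le\sum_{y\in A}P_{xy}\le2Q(t)$ for all $x$ and $A$. Also $\max_xr_x\to0$.

Let $u\in\mathcal C_A$, and let $y$ lie in the window of $x$. If $x$ and $y$ are both in $A$ or both outside it, then $1-w_{xy}\le3\delta^2/\lambda^2=\delta/4$. Otherwise $w_{xy}\le e^{-(t-1)^2/2\lambda^2}$.

For $x\in A$ we therefore have $Z_x\ge p/4$ and
$$|Tu(x)-g(x)-t|\le\frac1t+\frac{4(t+1)}p\,e^{-(t-1)^2/2\lambda^2}+o(1).$$
For $x\notin A$ we have $Z_x\ge1/2$. Writing $w=1-(1-w)$ and using (2),
$$|Tu(x)-g(x)|\le\delta/2+4(t+1)Q(t)+o(1).$$
Because $\lambda<1$, both bounds are below $\delta$ once $t$ and then $n$ are large. Thus $T\mathcal C_A\subseteq\mathcal C_A$, and Brouwer's theorem supplies a fixed point.

The $2^{|A_2|}$ cubes are disjoint. Whp $|A_1|,|A_2|\ge cn$, and on each cube $\|u-g\|_n^2\ge(t-\delta)^2|A_1|/n$. ∎

### 3.1 Rate of convergence

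Strictly above the threshold, the iteration makes every pilot as good as the true regression function.

**Theorem 2.** *Let $g$ be Lipschitz and $\lambda>\sigma$. Then whp every pilot satisfies*
$$\|u_j-g^\circ\|_n\le n^{-c}\big(h+N^{-1/2}\big)\qquad\text{for all }j\ge C\log\log n.$$

The oracle has deterministic weights, and $E\|g^\circ-g\|_n^2\le C(h^2+N^{-1})$. With $h=n^{-1/(q+2)}$, every pilot therefore attains the rate $n^{-1/(q+2)}$, which is minimax for Lipschitz functions (Stone, 1982).

The proof needs one local estimate, valid for every fixed $\lambda>0$. Put $\eta=h+\sqrt{\log n/N}$.

**Lemma 6.** *Let $g$ be Lipschitz. There is $\delta_0\in(0,1)$ such that the following holds whp. Suppose a set $B$ has at most $b\le\log^5n$ pixels per window, and $u,u'$ are within $\delta\le\delta_0$ of $g$ outside $B$. Then for $x\notin B$,*
$$|Tu(x)-Tu'(x)|\le C(\delta+h)\max_{y\notin B}|u_y-u'_y|+Cb\sqrt{\log n}/N.$$
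*Moreover, $\|g^\circ-g\|_\infty\le C\eta$.*

*Proof.* For $y\notin B$ in the window of $x$, both guide differences are at most $2\delta+Ch$. Hence $Z_x,Z'_x\ge1/2$ if $\delta_0$ is small, and
$$|w_{xy}-w'_{xy}|\le C(\delta+h)\max_{\mathcal X\setminus B}|u-u'|.$$
Now use the identity
$$Tu(x)-Tu'(x)=Z_x^{-1}\sum_yP_{xy}(w_{xy}-w'_{xy})\big(Y_y-Tu'(x)\big).$$
By (2), $\sum_yP_{xy}|Y_y|\le C$, so $|Tu'(x)|\le C$. Each pixel of $B$ contributes at most $C\sqrt{\log n}/N$. The last assertion follows from (2), since the oracle weights are $1-O(h^2)$. ∎

*Proof of Theorem 2.* Choose $\beta$ and $\theta$ with $1<\sqrt\beta<\theta\lambda<\lambda$. Call a pixel *extreme* if $|\epsilon_x|>\sqrt{2\beta\log N}$. By Markov's inequality, whp there are at most $nN^{-\beta}\log n$ extreme pixels. Call $x$ *exceptional* for a guide if it is isolated and its window contains an extreme pixel.

At an isolated pixel, $F(Z_x)\ge(2-o(1))\log N$. If that pixel is not exceptional, any weighted mean of the noise in its window is at most $\sqrt{2\beta\log N}$ in absolute value. Together with (4), this shows that every pixel not exceptional for $u_i$ satisfies
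$$|v_{i+1}(x)|\le\theta\lambda F(Z_x)^{1/2}+C/\log n.\tag{7}$$

*Step 1: every window has small mean squared error.* Choose $\tau>0$ with $\theta e^{\tau/2}<1$. For a pixel $x_0$, take $\omega_x=e^{-\tau|x-x_0|/h}$, so that $\sum\omega_xR_x\asymp N^2$. Isolated pixels carry a fraction at most $CN^{-1}\log^4n$ of this weight. By (7) and Lemma 4, for $i\ge1$,
$$\|v_{i+1}\|_\omega\le\theta e^{\tau/2}\|v_i\|_\omega+C/\log n .$$
Let $j_0=\lceil C\log\log n\rceil$ with $C$ large. Then for all $i\ge j_0$ and all $x_0$,
$$\sum_yP_{x_0y}v_i(y)^2\le C\|v_i\|_\omega^2\le C/\log^2n.\tag{8}$$

*Step 2: almost every pixel has small error.* Jensen's inequality gives
$$\lambda^2F(Z_x)\le-2\lambda^2\log Z_x\le\sum_yP_{xy}\big(u_i(y)-u_i(x)\big)^2 .$$
With (7) and (8), every nonexceptional pixel satisfies, for $i\ge j_0$,
$$|v_{i+1}(x)|\le\theta|v_i(x)|+C/\log n.$$
Fix $j\ge3j_0$. Let $B$ be the set of pixels that are exceptional for some $u_i$ with $j-2j_0\le i<j$. It has at most $\log^5n$ pixels per window. Each of its pixels lies in the window of an extreme pixel, so $|B|\le nN^{-\beta}\log^6n$. Outside $B$, the last recursion gives $|v_{j-j_0}|\le C/\log n$.

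*Step 3: quadratic convergence.* Put $\delta_i=\max_{x\notin B}|v_i(x)|$. Lemma 6 with $u'=g$ gives $\delta_{i+1}\le C\delta_i^2+C\eta$ from $i=j-j_0$ onward. Hence $\delta_{j-1}\le C\eta$, provided the constant in $j_0$ is large. One more application gives
$$|u_j-g^\circ|\le C\eta^2+CN^{-1}\log^6n$$
outside $B$. On $B$ the difference is at most $C\sqrt{\log n}$. Therefore
$$\|u_j-g^\circ\|_n\le C\eta^2+CN^{-1}\log^6n+CN^{-\beta/2}\log^4n,$$
which proves the claim because $\beta>1$. ∎

The result localizes when $g$ has jumps. Suppose $g$ is Lipschitz on a region $G$. Extend $g|_G$ to a Lipschitz function on the cube, and regard $u_{j-3j_0}$ as the pilot. A pass moves information by at most $h$. So the bound of Theorem 2 holds on the pixels farther than $3j_0h$ from the complement of $G$, whatever happens outside $G$.

### 3.2 Pilot estimators for a vanishing range bandwidth

Thompson and Braun let the range bandwidth tend to zero. In that regime the pilot matters, and the accuracy it needs is of order $\lambda^2$.

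**Theorem 3.** *Let $g$ be Lipschitz with constant $L\ge0$. Let $\lambda\to0$ with $Lh+\sqrt{\log n/N}=O(\lambda^5)$, and fix $c_0>0$.*

*(a) If $c_0<\sqrt{\pi/2}$, then whp $T$ maps the cube $\{u:\|u-g\|_\infty\le c_0\lambda^2/\sigma\}$ into itself.*

*(b) If $c_0>\sqrt{\pi/2}$, then the pilot $u_0=g+c_0(\lambda^2/\sigma)\operatorname{sign}\epsilon$ satisfies*
$$\sup_{j\ge C\log\log(1/\lambda)}\big\|u_j-g-\sigma\sqrt{2/\pi}\,\operatorname{sign}\epsilon\big\|_\infty\overset{P}{\longrightarrow}0 .$$

*Proof.* Put $\gamma=E|\epsilon|=\sqrt{2/\pi}$.

(a) For a guide in the cube, $0\le1-w_{xy}\le(2c_0^2+o(1))\lambda^2$ within each window. By (2), the positive and negative parts of the noise each have window average $\gamma/2+o(1)$. Hence
$$\Big|\sum_yP_{xy}w_{xy}\epsilon_y\Big|\le O(\lambda^5)+(2c_0^2+o(1))\lambda^2\,\frac\gamma2 .$$
Since $Z_x=1-o(1)$, we get $\|Tu-g\|_\infty\le(\gamma c_0+o(1))c_0\lambda^2\le c_0\lambda^2$.

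(b) Put $s=\operatorname{sign}\epsilon$ and define
$$a_0=c_0\lambda^2,\qquad\zeta_j=a_j^2/\lambda^2,\qquad a_{j+1}=\gamma\tanh\zeta_j .$$
The numbers $b_j=\gamma a_j/\lambda^2$ satisfy $b_0>1$ and $b_{j+1}=b_j^2\tanh(\zeta_j)/\zeta_j$. While $b_j$ is bounded, $\zeta_j=o(1)$, so $b_j$ rises to at least $4$ in a bounded number of steps. After that, $b_{j+1}\ge b_j^2/2$ while $\zeta_j\le1$, and $a_{j+1}\ge1/2$ once $\zeta_j>1$.

Thus $\lambda^2\le a_j\le1$ for all $j$. There is also $j_1=O(\log\log(1/\lambda))$ such that $a_j\ge1/2$ for $j\ge j_1$. Hence $a_j=\gamma-o(1)$ uniformly over $j>j_1$.

It remains to show that $v_j$ follows $a_js$. Put
$$\rho_j=\big(2\|v_j-a_js\|_\infty+Lh\big)/a_j,$$
so that $\rho_0=O(\lambda^3)$. Suppose the range weights were exactly $1$ between pixels of equal sign and $e^{-2\zeta_j}$ between pixels of opposite sign. By (2), the weighted mean of the noise at $x$ would then be $a_{j+1}s_x+O(\lambda^5)$.

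If $\rho_j\le\lambda^2$, then $Z_x\ge1/3$, and the actual weights differ from these ideal ones by at most
$$C\big(\rho_j^2\zeta_j+\rho_j\zeta_je^{-\zeta_j/2}\big).$$
Divide by $a_{j+1}\ge\frac12\min(1,\zeta_j)$ and use $\lambda^2\le\zeta_j\le\lambda^{-2}$ to obtain
$$\rho_{j+1}\le C\rho_j\big[\rho_j\lambda^{-2}+(1+\zeta_j)e^{-\zeta_j/2}\big]+C\lambda^3 .$$
For $j\le j_1$, induction gives $\rho_j\le C^{j+1}\lambda^3\le\lambda^{5/2}$. For $j\ge j_1$, the bracket is $o(1)$ whenever $\rho_j\le\lambda^{5/2}$. So this bound persists for all $j$. ∎

The same calculation with $a_0=\lambda$ gives $v_1=\gamma\tanh(1)\,s+o(1)$. A single pass can therefore turn a uniformly consistent pilot into an inconsistent estimator. For $g=0$, this pilot is simply $\lambda\operatorname{sign}Y$. Theorem 2 of Thompson and Braun (2020), as stated, assumes only that the pilot is consistent, so it needs an additional hypothesis.

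### 3.3 Uniqueness in iterative estimation

Consistency tolerates a few trapped pixels, but uniqueness does not. This produces a second threshold.

**Theorem 4.** *Let $g$ be Lipschitz.*

*(a) If $\lambda>\sigma/\sqrt\kappa$, then whp $T$ has exactly one fixed point $u^*$. For every pilot and every $j\ge C\log\log n$,*
$$\|u_j-u^*\|_\infty\le2^{-j+C\log\log n}.$$

*(b) If $\lambda<\sigma/\sqrt\kappa$, then whp $T$ has at least two fixed points.*

*Proof.* Decrease $\delta_0$ so that $C(\delta_0+h)\le1/2$ in Lemma 6. With $B=\emptyset$, that lemma shows that $T$ is a $\frac12$-contraction of
$$\mathcal D=\{u:\|u-g\|_\infty\le\delta_0\}$$
into itself. So $\mathcal D$ contains exactly one fixed point, for any fixed $\lambda$.

(a) In the proof of Theorem 2, choose $1/\kappa<\beta<\lambda^2$. Then $nN^{-\beta}\log n<1$, so whp there is no extreme pixel and $B$ is empty. Every orbit therefore enters $\mathcal D$ within $3j_0$ passes.

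(b) Choose $\lambda^2<\beta<1/\kappa$. Whp some pixel $x_0$ has $\epsilon_{x_0}\ge\sqrt{2\beta\log N}$. Consider the cube of guides with $|u_{x_0}-Y_{x_0}|\le1$ and $|u-g|\le\delta_0$ elsewhere. It is disjoint from $\mathcal D$.

Lemma 6 with $B=\{x_0\}$ shows that $T$ preserves the constraints away from $x_0$. At $x_0$, every other pixel in the window has range weight at most
$$e^{-(\epsilon_{x_0}-3)^2/2\lambda^2}\le N^{-\beta/\lambda^2+o(1)},$$
whereas $P_{x_0x_0}\ge c/N$. Thus $|Tu(x_0)-Y_{x_0}|\le N^{1-\beta/\lambda^2+o(1)}\to0$. The cube is invariant, and Brouwer's theorem gives a second fixed point. ∎

## 4 Discussion and conclusions

With a Gaussian range kernel, the noise standard deviation is exactly the smallest fixed range bandwidth at which consistency needs no pilot. For $h=n^{-1/(q+2)}$, uniqueness begins above $\sigma\sqrt{1+q/2}$, which is $\sqrt2\,\sigma$ for images. Such bandwidths can still separate the regions of a fire. The two-dimensional simulation of Thompson and Braun has a jump of $50$ and $\sigma^2=20$. There, $\lambda=2\sigma$ gives the oracle a range weight below $10^{-6}$ across the front.

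The tails of the range kernel are essential. For the uniform range kernel used in their simulations, the cubes of Theorem 1(b) exist for every fixed $\lambda$. Take $\delta<\min(\lambda,1)/3$ and $t$ large. The weights are then exactly one within each level and zero between levels, so the same proof applies.

The convolution structure in T2 enters only through Lemma 4. Suppose $K$ is merely even, bounded, nonnegative, supported in $[-1,1]^q$ and bounded below near zero. The Jensen bound in Step 2 of Theorem 2 then gives Lemma 4 with an extra factor of $2$, so Theorem 1(a) holds for $\lambda\ge2\sigma$. We do not know the exact threshold for a general spatial kernel.

Several questions remain open. Theorem 1(a) allows jumps, but we have not proved oracle accuracy or uniqueness in the thin layer around them. The conditions of Theorem 3 permit $\lambda\ll h$ only when $g$ is constant. Finally, our lower bounds concern the worst pilot, and particular pilots may succeed at smaller bandwidths.

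## Appendix

*Proof of Lemma 1.* Put $M=2\sqrt{\log n}$, and let $\tilde\epsilon$ be the noise clipped to $[-M,M]$. By (2), whp clipping changes nothing.

For $|t|\le M$, the variable $(\tilde\epsilon-t)_+$ lies in $[0,2M]$ and has mean at most $E(\epsilon-t)_+$. Its variance is at most $2Q(t)$. For $t\le0$ this holds because it is a 1-Lipschitz function of $\epsilon$, and for $t\ge0$ because $E(\epsilon-t)_+^2\le Q(t)$.

Apply Bernstein's inequality, with a union bound over $x$, both signs, and a grid of values of $t$ with mesh at most $1/n$. Whp,
$$\sum_yP_{xy}(\pm\epsilon_y-t)_+\le E(\epsilon-t)_++C\sqrt{\frac{Q(t)\log n}N}+\frac{C\log^2n}N .$$
Comparison with the next larger grid point extends this to all $|t|\le M$.

Suppose $Z\le1-Q(M)$, and choose $t$ with $Q(t)=Z$. Then $|t|\le M$. Use
$$\pm w_y\epsilon_y\le tw_y+(\pm\epsilon_y-t)_+\qquad\text{and}\qquad tQ(t)+E(\epsilon-t)_+=\varphi(t).$$
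Dividing by $Z\ge N^{-1}\log^3n$ proves the claim. If instead $Z>1-Q(M)\ge1-n^{-2}$, then (2) gives
$$\Big|\sum_yP_{xy}w_y\epsilon_y\Big|\le C\sqrt{\log n/N}+Mn^{-2},$$
which also suffices. ∎

*Proof of Lemma 2.* Put $\Delta(z)=2\log(1/z)-\psi(z)^2$. Since $2\log2+0.01<1.4$, it suffices to prove $\Delta(z)\ge1.4(1-z)$.

Let $H=\varphi/Q$ be the normal hazard rate. Sampford (1953) proved that $0<H'<1$ and $H''>0$. Writing $z=Q(t)$ and $D=2\log(1/z)$, we have $d\Delta/dD=1-H'(t)$. Thus $\Delta$ is increasing and concave as a function of $D$. Its values at four points are
$$\Delta(1)=0,\qquad\Delta(0.8)>0.323,\qquad\Delta(0.5)>0.749,\qquad\Delta(0.1)>1.525,$$
from $\psi(0.8)=0.34995\ldots$, $\psi(0.5)=\sqrt{2/\pi}$ and $\psi(0.1)=1.75498\ldots$.

For any $z_0>0$,
$$1.4(1-z)\le\ell_{z_0}(z):=1.4\big[1-z_0+z_0\log(z_0/z)\big],$$
and $\ell_{z_0}$ is affine in $D$. By concavity, $\Delta\ge\ell_{z_0}$ on an interval whenever this holds at both endpoints. The table gives upper bounds for the required endpoint values.

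| Interval of $z$ | $z_0$ | $\ell_{z_0}$ at left endpoint | $\ell_{z_0}$ at right endpoint |
|---|---|---|---|
| $[0.8,\,1]$ | $1$ | $0.313$ | $0$ |
| $[0.5,\,0.8]$ | $2/3$ | $0.736$ | $0.297$ |
| $[0.1,\,0.5]$ | $1/3$ | $1.496$ | $0.745$ |

Each entry is at most the corresponding value of $\Delta$. For $z\le0.1$, monotonicity gives $\Delta(z)>1.525>1.4$. ∎
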